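\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\mathbf{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Optimal multiclass classification with endogenous behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm must identify which of $N$ behaviors a person has chosen, and the person chooses with the algorithm in mind. For $N=2$ it is known that one cut of the signal line, a threshold or a negative threshold, maximizes accuracy. I show that with totally positive signals the worst-case number of cuts for general $N$ is $(N-1)^2+O(N)$, whereas $N-1$ cuts suffice when behavior is exogenous. More generally, if the behaviors are grouped into $K$ ordered classes, then $(N-1)(K-1)+O(K)$ cuts suffice, whatever the rewards and the distribution of private costs. The lower bound for $K=N$ already holds with exponential-family signals, evenly spaced rewards and a one-dimensional private type. I also extend the known bounds for linear objectives and for quotas from two labels to any number.
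\end{abstract}

\section{Introduction}

Many classifiers assign one of several grades. Restaurants receive hygiene ratings, borrowers are sorted into risk tiers, and employees are scored on a performance scale. Each grade carries its own reward, so the grading rule helps to determine the conduct that it is meant to measure.

Responses to a classifier are the subject of \textit{strategic classification} \citep{Hardt16} and \textit{performative prediction} \citep{Perdomo20}. When the true outcome responds, \citet{Kim23} speak of \textit{outcome performativity}. In that setting \citet{Jung20} study rules that maximize compliance. \citet{Penn25} studies accuracy with two behaviors and two labels, and proves that a threshold or a negative threshold rule is optimal. The closest work to this paper is \citet{PennPatty26}. They allow $N$ behaviors and any linear objective, and prove that some optimal rule cuts the signal line at most $N-1$ times. With two behaviors and a quota, they prove that two cuts suffice. In both papers the decision is binary, so with three or more behaviors the algorithm cannot report which one it believes was chosen.

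This paper asks what becomes of the threshold theorem when there are more than two labels. With two labels, the cuts are the sign changes of one function. With $N$ labels there is a function for each pair of labels, and each can change sign $N-1$ times. This gives a bound of order $N^3$, and the pairwise restrictions alone give nothing better \citep{Roselle71}. I show that the right answer for accuracy is $N^2+O(N)$. Two facts drive the upper bound: only linearly many pairs of labels ever compete, and pairs that compete on disjoint ranges of the signal share one budget of sign changes.

The lower bound shows how far accuracy can pull a classifier from monotonicity. With exogenous behavior the most accurate grade rises with the signal \citep{KarlinRubin56}. The rule behind the lower bound runs through the entire grading scale $N-1$ times, alternately upward and downward.

Two ingredients of the proof are borrowed. Holding incentives fixed while improving the rule is the method of \citet{Penn25}, and goes back in contract theory to \citet{Grossman83}. The differencing operators in Step 3 are the classical device for extending Rolle's theorem to Chebyshev systems \citep{KarlinStudden66,Karlin68}.

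\head{Contributions}
\begin{enumerate}
\item For $N$ behaviors in $K$ classes, I show that any rule can be replaced by a deterministic one with at most $(N-1)(K-1)+C(K-2)$ cuts, with no loss of accuracy and no change in anyone's behavior. Here $C$ is an absolute constant.
\item For every $N=K$, I construct an environment in which accuracy cannot be maximized with fewer than $(N-1)^2$ cuts.
\item I extend the upper bound to accuracy-aligned objectives, for which its main term is attained for all $K\le N$. I also give bounds for arbitrary objectives that contain both bounds of \citet{PennPatty26}.
\end{enumerate}

\subsection*{The model and main result}

An individual chooses a behavior $\beta\in\{0,\dots,N-1\}$, and an algorithm assigns a label $d\in\{0,\dots,K-1\}$, where $2\le K\le N$. The correct label for $\beta$ is $\ell(\beta)$, where $\ell$ is nondecreasing and onto. The leading case is $K=N$ and $\ell(\beta)=\beta$.

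Behavior $\beta$ generates a signal $x\in\R$ with continuous density $f_\beta$. The densities are \textit{strictly totally positive}:
\begin{equation}\label{stp}
\det\big[f_{\beta_a}(x_b)\big]_{a,b=1}^k>0\quad\text{whenever } 1\le k\le N,\ \ \beta_1<\dots<\beta_k,\ \ x_1<\dots<x_k .
\end{equation}
For $N=2$ this says that the densities are positive and have a strictly increasing likelihood ratio. For all $N$ it holds in exponential families $f_\beta(x)\propto h(x)e^{b_\beta x}$ with $h>0$ and $b_\beta$ strictly increasing, including normal location families. Let $V$ be the linear span of the densities. The case $k=N$ gives the \textit{Chebyshev property}: a nonzero element of $V$ has at most $N-1$ zeros.

A \textit{rule} $\delta$ is a measurable map giving the probability $\delta_d(x)$ of label $d$ at signal $x$. It has \textit{at most $t$ cuts} if $\R$ can be split into at most $t+1$ intervals on each of which it is constant. Rules that agree almost everywhere are identified. Write
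\[
S_{\beta d}(\delta)=\int_\R\delta_d(x)f_\beta(x)\,dx .
\]
The order of play is as follows.
\begin{enumerate}
\item The individual privately learns a vector of costs $\gamma\in\R^N$, drawn from an arbitrary distribution $H$.
\item The algorithm publicly commits to $\delta$.
\item The individual chooses $\beta$.
\item A signal is drawn from $f_\beta$ and labeled by $\delta$.
\end{enumerate}

\head{Payoff to individual}

\noindent Label $d$ brings reward $r_d\in\R$. The rewards need not be ordered or distinct. The individual maximizes $R_\beta(\delta)-\gamma_\beta$, where $R_\beta(\delta)=\sum_d r_dS_{\beta d}(\delta)$, and breaks ties by a fixed priority order. This choice depends on $\delta$ only through the \textit{incentives}
\[
\Delta(\delta)=\big(R_\beta(\delta)-R_0(\delta)\big)_{\beta=1}^{N-1}.
\]
Let $\pi_\beta(\delta)$ be the probability that $\beta$ is chosen, its \textit{prevalence}.

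\head{Payoff to algorithm}

\noindent The algorithm maximizes accuracy, $\sum_\beta\pi_\beta(\delta)S_{\beta,\ell(\beta)}(\delta)$. If prevalence were fixed at $\pi$, accuracy would be
\begin{equation}\label{frozen}
B(\delta)=\int_\R\sum_d p_d\,\delta_d\,dx,\qquad\text{where } p_d=\sum_{\beta:\,\ell(\beta)=d}\pi_\beta f_\beta .
\end{equation}
Two nonzero $p_d$ cross at most once, so $K-1$ cuts would then suffice.

I use the following standard facts. They follow, in turn, from weak$^*$ compactness, from compactness of $[-\infty,\infty]$ and of the simplex, and from multilinearity of determinants.

\begin{observation}\label{obs}
(a) The set of matrices $S(\delta)$ is convex and compact. If each difference $\gamma_\beta-\gamma_{\beta'}$ with $\beta\ne\beta'$ is atomless, then accuracy is continuous in $S$, so an optimal rule exists.

(b) A sequence of rules with at most $t$ cuts has a subsequence converging almost everywhere to a rule with at most $t$ cuts. The limit is deterministic if the terms are.

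(c) Call $v_1,\dots,v_k$ an \emph{ordered family} if each is a nonzero nonnegative combination of the $f_\beta$, and all indices used by $v_a$ precede all those used by $v_{a+1}$. Then $\det[v_a(x_b)]>0$ whenever $x_1<\dots<x_k$.
\end{observation}

\begin{theorem}\label{main}
There is an absolute constant $C$ for which the following hold.
\begin{itemize}
\item[(i)] For every rule there is a deterministic rule with at most
\[
(N-1)(K-1)+C(K-2)
\]
cuts that induces the same behavior at every cost vector and is at least as accurate.
\item[(ii)] For every $N=K\ge2$ there is an environment in which an optimal rule exists and no rule with fewer than $(N-1)^2$ cuts is optimal. Its signals form an exponential family, its rewards are $r_d=d$, and its costs are $\gamma_\beta=2N(\beta-\theta)^2$ for a type $\theta\in\R$ with a positive continuous density.
\end{itemize}
\end{theorem}

\noindent For $N=K=2$, part (i) is the theorem of \citet{Penn25}.

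\medskip\noindent\textit{Proof}: Step 1 reduces part (i) to counting the pieces of an upper envelope. Steps 2--4 carry out the count. Step 5 proves part (ii).

\head{Step 1}: Take positive weights $\pi_\beta$, not necessarily summing to one, and define $p_d$ by (\ref{frozen}). Take distinct rewards $r_d$ and a function $\Lambda\in V$ such that the functions
\begin{equation}\label{w}
w_d=p_d+r_d\Lambda
\end{equation}
are distinct. The largest $w_d(x)$ is then unique at all but finitely many $x$. Call the rule that selects it an \textit{envelope rule}. I claim that it suffices to bound the cuts of envelope rules.

Fix a rule $\delta^\circ$ with prevalence $\pi$. Choose positive weights $\pi^n\to\pi$ whose $K$ class totals are distinct, and rewards $r^n\to r$ with distinct entries. Let $p^n_d$, $B^n$ and $\Delta^n$ be defined from these. Put $\delta^n_d=(1-\frac1n)\delta^\circ_d+\frac1{nK}$, and let $\hat\delta^n$ maximize $B^n(\delta)$ subject to $\Delta^n(\delta)=\Delta^n(\delta^n)$. A maximizer exists by Observation \ref{obs}(a).

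The function $z\mapsto\max\{B^n(\delta):\Delta^n(\delta)=z\}$ is concave. The point $\Delta^n(\delta^n)$ lies in the relative interior of its domain, because $\delta^n+s(\delta^n-\delta)$ is a rule for every rule $\delta$ and all small $s>0$. So there is a supergradient $y$ at that point, and $\hat\delta^n$ maximizes over all rules
\[
B^n(\delta)-y\cdot\Delta^n(\delta)=\int_\R\sum_d\big(p^n_d+r^n_d\Lambda\big)\delta_d\,dx,\qquad \Lambda=-\sum_{\beta\ge1}y_\beta(f_\beta-f_0).
\]
Since $\int\Lambda=0$, the integrals of the functions $p^n_d+r^n_d\Lambda$ are the class totals. These functions are therefore distinct, and $\hat\delta^n$ is an envelope rule.

Suppose that all envelope rules have at most $t$ cuts. Then a subsequence of $\hat\delta^n$ converges to a deterministic rule $\hat\delta$ with at most $t$ cuts. In the limit $\Delta(\hat\delta)=\Delta(\delta^\circ)$ and $B(\hat\delta)\ge B(\delta^\circ)$. The equality says that behavior is unchanged, so the inequality compares true accuracies. This proves the claim.

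\head{Step 2}: Fix an envelope rule. I show that few pairs of labels are responsible for its cuts. Call $d$ \textit{active} at $x$ if
\begin{equation}\label{active}
p_d(x)-s\,p_a(x)-(1-s)\,p_b(x)>0
\end{equation}
whenever $r_a<r_d<r_b$ and $r_d=sr_a+(1-s)r_b$. The left side is unchanged when $p$ is replaced by $w$. Hence a unique maximizer of $w_d(x)$ is active, and across the active labels $w_d(x)$ is a strictly concave function of $r_d$. The labels with the lowest and highest rewards are always active.

Each label is active on an open interval, possibly empty. To see this, suppose that the left side of (\ref{active}) is positive, nonpositive and positive at three increasing points. By Observation \ref{obs}(c), the $3\times3$ matrix of values of the three $p$'s, listed in label order, has all minors positive. Its inverse therefore has a strict checkerboard sign pattern. So the three coefficients in (\ref{active}), listed in label order, have signs $+,-,+$. But only one of them is positive. Thus each inequality (\ref{active}) defines an open interval, and so does their intersection.

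Let $X$ be the set of finite endpoints of the nonempty activity intervals, so $|X|\le2(K-2)$. The set of active labels is constant on each component of $\R\setminus X$. Call two active labels \textit{adjacent} if no active label has a reward between theirs. A \textit{spell} is a pair of labels together with a maximal run of consecutive components on which the pair is adjacent. I regard the run as one open interval.

Suppose that $k\ge2$ labels are active on the leftmost component. Moving right, at most $K-k$ labels enter and at most $K-2$ leave. Process simultaneous changes one at a time. An entry creates two adjacent pairs and an exit creates one, so the number of spells is at most
\[
(k-1)+2(K-k)+(K-2)\le3K-5 .
\]
At most $K-1$ spells overlap at any point. Assigning them greedily in order of their left endpoints, we can divide them into $K-1$ \textit{chains}, each consisting of disjoint spells. Some chains may be empty.

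To a spell of the pair $a,b$ attach the nonzero function
\begin{equation}\label{phi}
\varphi=\frac{w_b-w_a}{r_b-r_a}=\Lambda+\frac{p_b-p_a}{r_b-r_a}.
\end{equation}
A \textit{crossing} of the spell is a point of its interval at which $\varphi$ changes sign.

Every cut $x\notin X$ is a crossing. Indeed, let $a$ and $a'$ be the labels selected on its two sides, with $r_a<r_{a'}$. Both are active near $x$. Let $b$ be the active label next above $a$ in reward. Where $a$ is selected, $w_a>w_b$. Where $a'$ is selected, concavity gives $w_b>w_a$. Consequently, if chain $c$ has $Z_c$ crossings in all,
\begin{equation}\label{cuts}
\text{number of cuts}\ \le\ 2(K-2)+\sum_cZ_c .
\end{equation}
A spell has at most $N-1$ crossings, so there are at most $(3K-5)(N-1)+2(K-2)$ cuts. This settles $K=2$. The next two steps remove the factor three.

\head{Step 3}: Let $I_1,\dots,I_m$ be disjoint open intervals. For each $i$ let $\varphi_i$ be a function of the form (\ref{phi}) with $z_i$ sign changes in $I_i$. I claim that
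\begin{equation}\label{budget}
z_1+\dots+z_m\le N-1+2m^2 .
\end{equation}

Let $v_1,\dots,v_u$ be the functions $p_d$ that appear in these $m$ expressions, in label order. Then $u\le2m$. If $u=N$, then each $z_i\le N-1<2m$ and we are done, so assume $u<N$. Extend this list to a basis $v_1,\dots,v_N$ of $V$ by running through $f_0,f_1,\dots$ and appending each one that is not yet in the span.

Every initial segment of this basis spans the same space as an ordered family. This is clear for the first $u$ segments. After $f_0,\dots,f_j$ have been processed, such a family consists of $f_0,\dots,f_j$ and the nonzero functions left by deleting those terms from $v_1,\dots,v_u$. After changing the signs of some $v_k$, we therefore have
\begin{equation}\label{flag}
\det[v_a(x_b)]_{a,b=1}^k>0\qquad\text{for all $k\le N$ and } x_1<\dots<x_k .
\end{equation}

In each $I_i$ choose $z_i+1$ points at which $\varphi_i$ strictly alternates in sign. Together these points form a grid. We may assume that it has at least $N$ points, since otherwise (\ref{budget}) is immediate. View functions as sequences on the grid, and define
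\[
(T_1g)(j)=\frac{g(j+1)}{v_1(j+1)}-\frac{g(j)}{v_1(j)} .
\]
Then $T_1v_1=0$. If $g$ has $z$ strict sign changes on a run of consecutive indices, then $T_1g$ has at least $z-1$ on that run. Moreover, $T_1v_2,\dots,T_1v_N$ satisfy (\ref{flag}) on consecutive indices. To check this, divide each column in (\ref{flag}) by its first entry and subtract neighboring columns.

We can therefore repeat the operation with $T_1v_2$ in place of $v_1$, and so on. Let $T_k$ be the composite of the first $k$ operations. It annihilates $v_1,\dots,v_k$, and $T_kv_{k+1}$ is a positive sequence.

By (\ref{phi}), $T_u\varphi_i=T_u\Lambda$ for every $i$. So the one sequence $T_u\Lambda$ has at least $z_i-u$ sign changes on the indices from $I_i$, and at least $\sum_i(z_i-u)$ in total. On the other hand, $T_{N-1}\Lambda$ is a multiple of $T_{N-1}v_N$ and has no sign changes. Each of the intervening $N-1-u$ operations removes at most one. Hence $\sum_i(z_i-u)\le N-1-u$, which implies (\ref{budget}).

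\head{Step 4}: The error in (\ref{budget}) is too large for chains with many spells, so I compare those chains with a short one. Let chain $c$ have $m_c$ spells, and call it \textit{short} if $m_c\le5$. Since $\sum_cm_c\le3(K-1)$, at least half of the chains are short. Let the \textit{reference chain} be a short chain with the most crossings, say $Z^*$. Put
\[
E=\max\{0,\,N-1-Z^*\},\qquad q=\lfloor\sqrt E\rfloor+1 .
\]

Consider any group of $m\ge1$ disjoint spells. Let them have $Z$ crossings, and let $Y$ crossings of the reference chain lie in their intervals. Deleting the closures of these intervals from the reference chain leaves at most $m+5$ open intervals, which retain at least $Z^*-Y-2m$ of its crossings. Apply (\ref{budget}) to these intervals together with the group, at most $7m$ intervals in all. This gives
\begin{equation}\label{exchange}
Z\le Y+(N-1-Z^*)+100m^2 .
\end{equation}

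Now split a nonempty chain $c$ into $\lceil m_c/q\rceil$ groups of at most $q$ spells, and add (\ref{exchange}) over the groups. The terms $Y$ sum to at most $Z^*$. Using $E\le q^2$,
\[
Z_c\le N-1+\big(\lceil m_c/q\rceil-1\big)E+100qm_c\le N-1+101qm_c .
\]
The final bound also holds for empty chains. For a short chain we may subtract $E$ from it: this is trivial if $E=0$, and otherwise $Z_c\le Z^*=N-1-E$. Summing over all chains,
\[
\sum_cZ_c\le(K-1)\Big(N-1-\frac E2+303\big(\sqrt E+1\big)\Big).
\]
The quantity $303(\sqrt E+1)-E/2$ is bounded above by an absolute constant, and $K-1\le2(K-2)$ for $K\ge3$. With (\ref{cuts}) and Step 1, this proves (i).

\head{Step 5}: Let $K=N$ and $r_d=d$. I first build a rule with many cuts, and then signals and costs that favor it.

\smallskip\noindent\textit{The rule.} For $\varepsilon>0$ put
\[
g_\beta(x)=e^{\varepsilon(\beta x-\beta^2/2)},\qquad P(x)=-\prod_{j=1}^{N-1}\big(e^{\varepsilon j}-e^{\varepsilon x}\big)=\sum_{\beta=0}^{N-1}k_\beta\, g_\beta(x),
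\]
where the last equality defines the constants $k_\beta$. Let $\varepsilon\to0$. Uniformly for $x\in[0,N]$, the second differences of $d\mapsto g_d(x)$ are $-\varepsilon+O(\varepsilon^2)$, and $k_\beta g_\beta(x)\to(-1)^{\beta+1}\binom{N-1}{\beta}$. The sum of these limits over $\beta\le j$ is $(-1)^{j+1}\binom{N-2}{j}$. So we can fix $\varepsilon$ such that, for all $x\in[0,N]$, the sequence $g_d(x)$ is strictly concave in $d$ and
\begin{equation}\label{partial}
(-1)^{j+1}\sum_{\beta\le j}k_\beta g_\beta(x)>0\qquad(0\le j\le N-2).
\end{equation}

Let $\delta^*$ select the largest of the functions $W_d=g_d+MdP$. The function $P$ alternates in sign at the $N$ points $\frac12,\frac32,\dots,N-\frac12$. Fix $M>0$ so large that at these points the $W_d$ are strictly monotone in $d$, and $\delta^*$ alternates between labels $0$ and $N-1$. By strict concavity, the label moves by exactly one at each cut in $[0,N]$. Hence $\delta^*$ has at least $(N-1)^2$ cuts.

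\smallskip\noindent\textit{The signals.} For each odd $j\le N-1$ we have $P(j)=0$, and $d=j$ uniquely maximizes $g_d(j)$. Choose a closed interval $I_j\subset[0,N]$ around $j$ on which $d=j$ uniquely maximizes both $g_d$ and $W_d$. Since $P$ changes sign at $j$, there is a continuous $h_0\ge0$, supported on these intervals and with positive mass on each, such that $\int h_0P=0$. There is also a continuous $h_1>0$ with Gaussian tails such that $\int h_1P=0$. For small $\eta>0$ set
\[
h=h_0+\eta h_1,\quad m_\beta=\int hg_\beta,\quad \bar m=\sum_\beta m_\beta,\quad f_\beta=\frac{hg_\beta}{m_\beta},\quad \pi^*_\beta=\frac{m_\beta}{\bar m},\quad \lambda_\beta=Mk_\beta\pi^*_\beta .
\]
The $f_\beta$ form an exponential family. Let $B$ be accuracy at the fixed prevalence $\pi^*$.

For $0\le j\le N-2$, let $j^+$ be the odd member of $\{j,j+1\}$ and $j^-$ the even member. Define the gaps in reward and in conditional accuracy,
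\[
D_j=R_{j^+}-R_{j^-},\qquad G_j=S_{j^+j^+}-S_{j^-j^-} .
\]
We have $\sum_\beta\lambda_\beta=0$ because $\int hP=0$. By (\ref{partial}), the numbers $\sigma_j=(-1)^{j+1}\sum_{\beta\le j}\lambda_\beta$ are positive for small $\eta$. Summation by parts gives
\begin{equation}\label{lagr}
B(\delta)+\sum_j\sigma_jD_j(\delta)=B(\delta)+\sum_\beta\lambda_\beta R_\beta(\delta)=\frac1{\bar m}\int h\sum_dW_d\,\delta_d .
\end{equation}
The unique maximizer of this expression is $\delta^*$.

Let $\xi(\delta)=\sum_{j\text{ odd}}\int_{I_j}h_0(1-\delta_j)$. On $I_j$ the rule $\delta^*$ selects $j$, the function $g_j$ exceeds every other $g_d$ by a fixed margin, and $\delta$ gives each even label probability at most $1-\delta_j$. The term $\eta h_1$ contributes $O(\eta)$ to every probability. So there are constants $c_1,c_2>0$, independent of $\delta$ and of small $\eta$, with
\begin{equation}\label{est}
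B(\delta)\le B(\delta^*)-c_1\xi(\delta)+c_2\eta,\qquad G_j(\delta)\ge c_1-c_2\xi(\delta)-c_2\eta .
\end{equation}
As $\eta\to0$, each $\pi^*_\beta$ has a positive limit. Choose $\mu>0$, and then $\eta$, so small that
\[
2\mu<\min_\beta\pi^*_\beta,\qquad \frac{c_2(N\mu+c_2\eta)}{c_1}+c_2\eta\le\frac{c_1}2,\qquad c_2\eta<\frac{\mu c_1}2 .
\]

Now let $\delta$ be any rule, and let $s_j\in[0,1]$ satisfy $s_j=1$ whenever $D_j(\delta)<D_j(\delta^*)$. I claim that
\begin{equation}\label{key}
B(\delta)-\mu\sum_js_jG_j(\delta)\ge B(\delta^*)\quad\Longrightarrow\quad\delta=\delta^* .
\end{equation}
Assume the inequality. Since $G_j\ge-1$, the first estimate in (\ref{est}) gives $c_1\xi(\delta)\le N\mu+c_2\eta$. The second then gives $G_j(\delta)\ge c_1/2$ for all $j$, and in particular $B(\delta)\ge B(\delta^*)$. If some $s_j$ were $1$, the left side in (\ref{key}) would be at most $B(\delta^*)+c_2\eta-\mu c_1/2<B(\delta^*)$. So $D_j(\delta)\ge D_j(\delta^*)$ for all $j$. Thus $\delta$ maximizes (\ref{lagr}), which proves (\ref{key}).

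\smallskip\noindent\textit{The costs.} With $\gamma_\beta=2N(\beta-\theta)^2$, the individual strictly prefers $j+1$ to $j$ exactly when $\theta$ exceeds
\[
t_j(\delta)=j+\frac12-\frac{R_{j+1}(\delta)-R_j(\delta)}{4N}\ \in\ \Big(j+\frac14,\ j+\frac34\Big).
\]
These thresholds increase with $j$, so they divide the types among the behaviors in order. Let $F$ be the distribution with an atom of mass $\mu$ at each $t_j(\delta^*)$ and an atom of mass $\pi^*_\beta-\mu\,|\{j:j^+=\beta\}|$ at each $\beta$.

Choose distributions $F_n\to F$ weakly, with positive continuous densities, as follows. Spread each atom over a shrinking interval, placing the atom at $t_j(\delta^*)$ on the side that chooses $j^+$ under $\delta^*$. Then mix in a normal distribution with vanishing weight. Under $F_n$ an optimal rule exists by Observation \ref{obs}(a), and the accuracy of $\delta^*$ tends to $B(\delta^*)$.

Suppose that each $F_n$ admits an optimal rule $\delta^n$ with fewer than $(N-1)^2$ cuts. Pass to a subsequence along which the prevalences converge and $\delta^n$ converges to a rule $\delta$ with fewer than $(N-1)^2$ cuts. Then $t_j(\delta^n)\to t_j(\delta)$. The mass near an integer $\beta$ chooses $\beta$. Of the mass near $t_j(\delta^*)$, a limiting fraction $s_j$ chooses $j^-$ and the rest chooses $j^+$, with $s_j=1$ if $D_j(\delta)<D_j(\delta^*)$. The accuracy of $\delta^n$ therefore tends to $B(\delta)-\mu\sum_js_jG_j(\delta)$. By optimality this limit is at least $B(\delta^*)$. So (\ref{key}) gives $\delta=\delta^*$, which has too many cuts. Hence some $F_n$ provides the environment in (ii). $\Box$

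\subsection*{Example of a most-accurate rule with four cuts}

For three behaviors, $(N-1)^2$ cuts can be needed even with normal signals. Let $N=K=3$ and $r_d=d$, and let $f_\beta$ be normal with mean $(\beta-1)/2$ and variance one. Then
\[
2f_1-f_0-f_2=\psi f_1,\qquad\psi(x)=2-2e^{-1/8}\cosh(x/2).
\]
Put $a=0.1$, so that $\psi(a)>0$, and let $b\approx1.426$ solve $\psi(b)=-\psi(a)$. Let $\delta^*$ assign label $2$ when $|x|<a$, label $1$ when $a<|x|<b$, and label $0$ when $|x|>b$. From left to right its labels read $0,1,2,1,0$. By symmetry, $R_1-R_0$ and $R_1-R_2$ have a common value $c\approx0.06$ under this rule.

Let the cost vector be $(0,c,10)$ or $(10,c,0)$ with equal probability, and let ties favor behavior $1$. Under $\delta^*$ both types choose behavior $1$. Writing $\Phi$ for the standard normal distribution function, accuracy is $2(\Phi(b)-\Phi(a))\approx0.766$.

If a rule does not lead both types to choose $1$, they choose different behaviors. Their signal means differ by at most one, so accuracy is at most $\Phi(1/2)\approx0.691$. If a rule does lead both to choose $1$, then its accuracy is $S_{11}$ and $2R_1-R_0-R_2\ge2c$. The rule $\delta^*$ meets this constraint with equality, and it uniquely maximizes
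\[
S_{11}+\frac{2R_1-R_0-R_2}{\psi(a)}=\int\sum_d\Big(\mathbf 1_{d=1}+d\,\frac{\psi}{\psi(a)}\Big)\delta_d\,f_1 .
\]
So $\delta^*$ is the only optimal rule. It gives the best grade to middling signals, and the worst grade to the strongest evidence of the best behavior.

\subsection*{More general algorithms}

Now let the algorithm receive $A_{\beta d}\in\R$ when behavior $\beta$ is given label $d$, and let it maximize its expected payoff. I call this a \textit{linear objective}.

\begin{definition}
A linear objective is \emph{accuracy-aligned} if $A_{\beta d}=b_\beta+a_\beta\mathbf 1_{d=\ell(\beta)}$, with $a_\beta\ge0$ and $b_\beta\in\R$.
\end{definition}

For $N=K=2$ this is the notion used by \citet{Penn25}. It allows any preference over behavior, and any nonnegative weights on the different correct classifications.

Let $\mathrm{DS}_s(K)$ be the greatest length of a sequence on $K$ symbols with no two equal neighbors and no alternating subsequence $d,d',d,d',\dots$ of length $s+2$ \citep{DS65}. One has $\mathrm{DS}_s(2)=s+1$, $\mathrm{DS}_1(K)=K$ and $\mathrm{DS}_2(K)=2K-1$. For each fixed $s$, $\mathrm{DS}_s(K)=K^{1+o(1)}$; see \citet{Pettie15} for sharp estimates.

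\begin{corollary}\label{gen}
\begin{itemize}
\item[(a)] Theorem \ref{main}(i) holds for every accuracy-aligned objective. For all $2\le K\le N$ and every $\ell$, some environment with such an objective requires at least $(N-1)(K-1)$ cuts.
\end{itemize}
In the next two parts, $K\ge2$ is arbitrary and the continuous densities need only be linearly independent with the Chebyshev property.
\begin{itemize}
\item[(b)] For every linear objective and every rule, some deterministic rule with at most $\mathrm{DS}_{N-1}(K)-1$ cuts induces the same behavior and pays at least as much.
\item[(c)] For every rule, some deterministic rule with at most $\mathrm{DS}_N(K)-1$ cuts has the same matrix $S$.
\end{itemize}
\end{corollary}

The bound in (b) equals $(N-1)(K-1)$ when $K=2$ or $N\le3$. For $K=2$ it is Theorem 2 of \citet{PennPatty26}, here with an arbitrary joint distribution of costs. For $N=K=3$ it shows that the example above is a worst case.

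The matrix $S$ determines the joint distribution of behavior and label. So (c) applies to every objective and every constraint stated in terms of that distribution, including a quota on each label. For $N=K=2$ it gives the two-cut bound in Proposition 2 of \citet{PennPatty26}. That some deterministic rule reproduces $S$ is due to \citet{DWW51}, and the count for $K=2$ is classical in moment theory \citep{KarlinStudden66}.

\medskip\noindent\textit{Proof}: (a) With behavior fixed, the terms $b_\beta$ contribute a constant. Apply Steps 1--4 with weights $a_\beta\pi_\beta$.

For the lower bound, take $a_\beta=1$, and take $b_\beta=2$ for odd $\beta$ and $b_\beta=0$ for even $\beta$. Repeat Step 5 with the same $P$ and with
\[
g_\beta(x)=\frac{K^2-\ell(\beta)^2}{|\ell^{-1}(\ell(\beta))|}\,e^{\varepsilon\beta x},\qquad \bar g_d=\sum_{\ell(\beta)=d}g_\beta,\qquad W_d=\bar g_d+MdP .
\]
The terms $k_\beta g_\beta$ of $P$ are unchanged, so (\ref{partial}) holds. As $\varepsilon\to0$ we have $\bar g_d\to K^2-d^2$ on $[0,N]$, which is strictly concave in $d$. Hence $\delta^*$ has at least $(N-1)(K-1)$ cuts. Support $h_0$ on a single interval around $x=1$ on which label $0$ maximizes both $\bar g_d$ and $W_d$. Then $B(\delta)\le B(\delta^*)+c_2\eta$ for all $\delta$.

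Let $G_j$ now be the gap between the algorithm's conditional payoffs at $j^+$ and $j^-$. It is at least $1$ for every rule, so (\ref{key}) holds as soon as $c_2\eta<\mu$. The construction of the costs is unchanged, and all limiting payoffs are shifted by the constant $\sum_\beta\pi^*_\beta b_\beta$.

(b) Repeat Step 1 with $p_d=\sum_\beta\pi_\beta A_{\beta d}f_\beta$, perturbed within $V$ so that the $K$ integrals are distinct. The resulting $w_d$ are distinct elements of $V$, so any two cross at most $N-1$ times. The sequence of selected labels therefore has no alternation of length $N+1$. Pass to the limit as before.

(c) Approximate the given rule by a rule that is constant on each of finitely many intervals $J_1<\dots<J_L$, called cells. We can make both the error in $S$ and all the masses $Q_{\beta j}=\int_{J_j}f_\beta$ as small as we wish. The Chebyshev determinant has constant nonzero sign, so on integrating it we find that the $N\times N$ minors of $Q$ do too. By Cramer's rule, any $N+1$ cells support a null vector $z$ of $Q$ whose entries strictly alternate in sign and whose last entry is $1$. Choose $\tau$ so large that $\sum_j\tau^jz_j>0$ for each of these finitely many vectors.

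The rules that are constant on cells and have the same $S$ as the approximating rule form a polytope. Choose a vertex that maximizes $\sum_{d,j}d\,\tau^j\delta_d(J_j)$. Suppose that labels $d<d'$ have positive probability alternately on $N+2$ cells. Then on $N+1$ of these cells they alternate and end with $d$. Let $z$ be the null vector on those cells. Adding a small positive multiple of $z$ to $\delta_{d'}$ and subtracting it from $\delta_d$ is feasible, preserves $S$, and raises the objective. This is a contradiction.

A vertex has at most $L+NK$ positive coordinates, so it randomizes on at most $NK$ cells. On each of these, keep one label of positive probability. The resulting deterministic rule has no alternation of length $N+2$, and hence at most $\mathrm{DS}_N(K)-1$ cuts. The rounding changes each entry of $S$ by at most $NK\max Q_{\beta j}$. Let the errors tend to zero and apply Observation \ref{obs}(b). $\Box$

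\section{Conclusion}

With two classes, endogenous behavior can reverse the direction of the most accurate rule, but it adds no cuts. With $N$ classes it raises the worst-case number of cuts from $N-1$ to $(N-1)^2+O(N)$. An algorithm that wants only to be correct can gain by steering people toward behaviors that it identifies well. To do so it may send nearby signals to opposite ends of the grading scale. Theorem \ref{main} bounds how often this needs to happen, uniformly over rewards and costs.

The linear term remains undetermined. The worst case is exactly $(N-1)^2$ for $N=K\le3$, but I do not know its exact value for larger $N$, and I have not tried to make $C$ small. The lower bound also uses specially chosen signal and type distributions. I leave open whether $(N-1)^2$ cuts can be needed for every $N$ with normal signals, or with costs proportional to a single type as in \citet{PennPatty26}.

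\end{document}
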